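# Ellipsoidal Rigidity of Single-Constraint Safety Filters for Uncertain Manipulators with Three or More Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the control directions of a system are known, an adaptive control barrier function may have any shape. For manipulators with unknown inertia, a recent design based on high order tuners instead uses one particular shape: the kinetic energy of the deviation from a reference velocity. We show that this shape is forced. Our setting is a nondegenerate serial arm with at least three revolute joints, a safety filter that places one affine constraint on an otherwise unrestricted torque, and any tuner that is not driven by torque or acceleration. The inertial parameters of all links range over an arbitrarily small open set. For spatial arms with at most six joints, an uncertain payload is enough. We prove that every compact regular boundary component of a velocity slice of an enforceable smooth safe set is a kinetic energy ellipsoid, whose center is locally independent of the parameters. A second theorem assumes no barrier function. For a smooth filter whose normal vanishes at no more than one velocity, a generic configuration, and almost every parameter, either such an ellipsoid is present or the filter permits arbitrarily high speed in arbitrarily short time. Explicit examples show that the first result fails for two joints and for tuners driven by the torque.

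## I. Introduction

A safety filter sits between a robot and a controller that need not be trusted. The standard filter is built from a control barrier function (CBF) and projects the desired torque onto a half-space [1]. For a manipulator, the normal of this half-space involves the inverse inertia matrix. An unknown payload therefore makes the orientation of the half-space uncertain, in addition to its offset.

Adaptive CBFs [2], [3] handle an uncertain offset for barriers of any shape. The inverse optimal filters of [4] also tolerate an unknown scalar input gain, but take the inertia matrix as known. An uncertain orientation can be handled by constraining the input for a whole family of models [5], which gives up the single half-space. It can also be avoided by a special choice of barrier. Singletary, Kolathaya and Ames [6] subtract the kinetic energy from a configuration constraint, which removes the inertia from the normal. Related designs track a safe reference velocity [7], [8].

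Both situations appear in the work of Mirtaba and Cohen on high order tuners [9]. For systems with matched uncertainty they allow a general barrier. For manipulators they use the Slotine–Li sliding variable [10], so that the safe velocities at each configuration form an ellipsoid. They observe that inverting the inertia matrix would destroy linearity in the parameters. This leaves open whether a better tuner, or a barrier that is nonlinear in the parameters, could enforce another shape, such as a rounded box of joint speed limits. The works above give sufficient conditions for safety, and we know of no earlier classification of the enforceable shapes.

We answer this question negatively for filters with one affine constraint. Large torques along the boundary of the half-space move the velocity almost instantly within a field of hyperplanes. As in Carathéodory's derivation of entropy from adiabatic inaccessibility [11], confining the velocity requires an integral hypersurface of this field. The new step is to show that, if such a hypersurface persists as the inertia varies, then it is an ellipsoid. Our computation uses a connection form like the one attached to pencils of integrable one-forms [12]. We assume only one integral hypersurface for each parameter, rather than a foliation.

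The paper makes three contributions. The first two hold under Assumption 1 below, for unrestricted torques and for tuners not driven by torque or acceleration. **1)** We prove that compact regular velocity boundaries of enforceable safe sets are Slotine–Li ellipsoids (Theorem 1). **2)** We prove a version for almost every parameter that needs no barrier function, assuming a smooth filter normal with at most one zero (Theorem 2). **3)** We construct nonellipsoidal safe sets for two-joint arms and for torque-driven tuners (Section V).

## II. Preliminaries and Problem Formulation

Throughout, smooth means $C^\infty$. We identify a symmetric matrix $N$ with the form $N(x,y)=x^\top Ny$. For a linear form $\ell$, we write $\ell^2(x,y)=\ell(x)\ell(y)$.

**Uncertain Manipulators.** Consider a fixed-base serial arm with $n$ revolute joints and known kinematics:
$$
\dot q=v,\qquad M_\theta(q)\dot v+C_\theta(q,v)v+g_\theta(q)=u. \tag{1}
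$$
The vector $\theta\in\mathbb R^p$ lists the ten inertial parameters of each uncertain link: its mass, first moments and rotational inertia. It ranges over a nonempty open set $\Theta$ on which $M_\theta(q)$ is positive definite. The terms of (1) are affine in $\theta$, so we may write
$$
M_{\theta+\delta}(q)=M_\theta(q)+N_\delta(q),\qquad \mathcal N(q):=\{N_\delta(q):\delta\in\mathbb R^p\}.
$$

**Assumption 1.** We have $n\ge3$, and one of the following holds.

- **(A)** All links are uncertain, and consecutive joint axes are distinct lines.
- **(B)** The last link is uncertain and $n\le6$. At some configuration, the $6\times n$ Jacobian of the last link is injective and the directions of the joint axes span $\mathbb R^3$.

Case (B) covers a perfectly known arm that carries an unknown rigid payload.

**Adaptive Safety Filters.** A *tuner* is any system
$$
\dot\xi=F(z),\qquad z=(q,v,\xi), \tag{2}
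$$
with $\xi$ finite dimensional and $F$ locally Lipschitz. Its state may contain parameter estimates, filters of any order, and a clock. A *filter* is the quadratic program
$$
\min_{u\in\mathbb R^n}\ \tfrac12\|u-k_{\rm d}\|^2\quad\text{subject to}\quad a(z)^\top u\le c(z), \tag{3}
$$
where $k_{\rm d}$ is a desired controller. None of $F,a,c$ depends on $\theta$. Every torque satisfying the constraint is a possible output, since the filter returns it unchanged.

**Definition 1.** Let $B(z,\theta)$ be smooth on an open set $\mathcal D$ of pairs $(z,\theta)$ with $\theta\in\Theta$. The filter *enforces* $B$ if, at every point of $\mathcal D$ with $B=0$, the constraint in (3) is feasible and
$$
a(z)^\top u\le c(z)\ \Longrightarrow\ \dot B(z,\theta,u)\ge0,
$$
where $\dot B$ is taken along (1)–(2).

This is the usual boundary condition for invariance of $\{B\ge0\}$. It is weaker than the barrier inequality $\dot B\ge-\alpha(B)$. The barrier of [9], with estimates $\nu,\hat\theta$ and sliding variable $s=v-r(q,t)$, is
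$$
B=h(q)-\tfrac1{2\mu}\Big(s^\top M_\theta s+\|\theta-\nu\|^2_{\Gamma^{-1}}+\|\nu-\hat\theta\|^2_{\Gamma^{-1}}\Big). \tag{4}
$$
The torque enters $\dot B$ only through $-s^\top u/\mu$. Hence, for smooth $h$ and $r$, the constraint $s^\top u\le s^\top k(z)$ enforces (4) on any open set where the controller $k$ of [9] satisfies the barrier inequality. Our problem is to determine which other shapes can be enforced.

**Hypersurfaces.** Equip velocity space with a constant inner product $M$. An *$M$-ellipsoid* is a sphere for this inner product:
$$
\{v:\tfrac12M(v-r,v-r)=\rho\},\qquad \rho>0.
$$
The shape operator $S$ of a hypersurface is the derivative of its unit normal. A point is *curved* if $S$ is invertible there, and *umbilic* if $S$ is a multiple of the identity. Near a curved point the Gauss map is open, so the tangent spaces fill an open set of hyperplanes.

**Property 1.** Let $n\ge3$, and let $\Sigma$ be a connected immersed hypersurface that is umbilic at all its curved points. If the distance from some fixed point attains a maximum on $\Sigma$, then $\Sigma$ is an open subset of an $M$-ellipsoid.

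This is classical. The farthest point is curved. On its component in the set of curved points, the unit normal $a$ locally satisfies $da=\lambda\,dv$. Differentiating gives $d\lambda\wedge dv=0$, so $\lambda$ and $v-a/\lambda$ are constant. Since $|\lambda|$ is a nonzero constant, this component is also closed, and therefore equals $\Sigma$.

## III. Rigidity of Adaptive Safe Sets

We first isolate the property of the uncertainty that the argument needs.

**Definition 2.** A configuration $q$ is *regular* if $\mathcal N=\mathcal N(q)$ satisfies the following two conditions.

- **(R1)** Either $n=3$ and $\mathcal N$ contains all symmetric forms, or $n\ge4$ and $\mathcal N$ contains the squares of three independent linear forms.
- **(R2)** For a dense set of hyperplanes $T\subset\mathbb R^n$, every linear map $A:T\to\mathbb R^n$ satisfying
$$
N(Ax,y)=N(Ay,x)\qquad\forall N\in\mathcal N,\ \ x,y\in T \tag{5}
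$$
has the form $Ax=\lambda x$.

**Lemma 1.** *Under Assumption 1, the regular configurations contain an open dense set. In case (A), every configuration is regular if $n\ge4$, and at most two values of $q_2$ modulo $2\pi$ are excluded if $n=3$. In case (B), every configuration satisfying the two rank conditions is regular.*

*Proof.* Let $L_j$ be the axis of joint $j$, with unit direction $d_j$. We also regard $d_j$ as a constant vector field on $\mathbb R^3$. Let $\tau_j$ be the velocity field of unit rotation about $L_j$. A joint velocity $x$ gives link $i$ the velocity field $J_ix=\sum_{j\le i}x_j\tau_j$ and the angular velocity $\Omega_ix=\sum_{j\le i}x_jd_j$. If link $i$ is uncertain, then $\mathcal N$ contains
$$
(J_ix)(P)\cdot(J_iy)(P)\qquad\text{and}\qquad(b\cdot\Omega_ix)(b\cdot\Omega_iy) \tag{6}
$$
for all $P,b\in\mathbb R^3$. These correspond to adding mass at $P$ and adding $bb^\top$ to the rotational inertia.

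We use two facts.

*(F1) A rigid velocity field that is pointwise orthogonal to $\tau_k$ is a multiple of $d_k$.* With the origin on $L_k$, suppose $(d_k\times P)\cdot(w+b\times P)=0$ for all $P$. The linear terms give $w\parallel d_k$. The quadratic terms give $(d_k\cdot b)\|P\|^2=(d_k\cdot P)(b\cdot P)$, so $b=0$.

*(F2) If $\tau_j\in\operatorname{span}(\tau_k,d_k)$, then $L_j=L_k$.* Indeed, $\tau_j$ vanishes on $L_j$, while a field in this span with a nonzero $d_k$ component vanishes nowhere.

*Case (A), condition (R1).* The forms $\ell_i(x)=d_i\cdot\Omega_ix$ are triangular with unit diagonal, so they are independent. Their squares lie in $\mathcal N$, which settles $n\ge4$.

Let $e_i$ be the $i$th coordinate vector. Let $W_i$ be the span of the covectors $N(e_i,\cdot)$, where $N$ ranges over the point mass forms of link $i$. By (F1), $W_i$ annihilates $y$ only if $J_iy\in\mathbb Rd_i$. By (F2), the fields $\tau_{i-1},\tau_i,d_i$ are independent. Thus $\dim W_i\ge2$ for $i\ge2$.

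Let $n=3$ and $E=\operatorname{span}(\tau_2,\tau_3,d_3)$. If $\tau_1\notin E$, then $\dim W_3=3$. The forms of link $i$ involve only the first $i$ coordinates, so $\dim\mathcal N\ge1+2+3=6$, as required.

In the frame of link 2, the space $E$ is fixed and $\tau_1=\tau^0+\tau^c\cos q_2+\tau^s\sin q_2$. Suppose $\tau_1\in E$ for three distinct angles. Then $\tau^c,\tau^s\in E$, and there are two cases.

- If $L_1$ is not parallel to $L_2$, then $\tau_2,\tau^c,\tau^s$ have independent angular velocities. They span $E$, which then contains no nonzero translation.
- If $L_1$ is parallel to $L_2$, then $\tau^c,\tau^s$ are independent translations normal to $L_2$. Thus $E$ consists of the planar motions normal to $L_2$, and $\tau_3\in E$ forces $d_3\parallel L_2$.

Both cases contradict $d_3\in E$.

*Case (A), condition (R2).* Take $T$ with $e_n\notin T$ such that $W_n|_T$ has dimension at least two. Such hyperplanes are dense. Dropping the last coordinate identifies $T$ with $\mathbb R^{n-1}$ and turns $A$ into an operator $\bar A$ on $\mathbb R^{n-1}$. By (5), $\bar A$ is self-adjoint for all forms of links $1,\dots,n-1$. Their span includes the positive definite form $\sum_{i<n}\ell_i^2$, so $\bar A$ is diagonalizable over $\mathbb R$.

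Suppose $\bar A$ is not scalar. Its eigenspaces then give a nontrivial splitting $\mathbb R^{n-1}=V_1\oplus V_2$ that is orthogonal for all these forms. Since $\ell_1(x)=x_1$, the first coordinate vanishes on one summand, say $V_2$. Let $k\ge2$ be the first coordinate that does not vanish on $V_2$. Then $J_kV_2=\mathbb R\tau_k$, and (F1) gives $J_kV_1\subset\mathbb Rd_k$. Hence $\tau_1,\tau_2\in\operatorname{span}(\tau_k,d_k)$, and (F2) gives $L_1=L_2$, a contradiction.

Therefore $Ax=\lambda x+\zeta(x)e_n$ for a linear form $\zeta$. Now (5) gives $\zeta\wedge w|_T=0$ for all $w\in W_n$, so $\zeta=0$.

*Case (B).* By analyticity, the rank conditions hold on an open dense set. There, $\Omega=\Omega_n$ is onto, so (6) gives (R1). For (R2), take any $T$ if $n=3$, and any $T$ with $\Omega T=\mathbb R^3$ if $n\ge4$. By (5),
$$
(b\cdot\Omega Ax)(b\cdot\Omega y)=(b\cdot\Omega Ay)(b\cdot\Omega x).
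$$
Thus $b\perp\Omega Ax$ whenever $b\perp\Omega x$ and $b\not\perp\Omega T$. These $b$ are dense in $(\Omega x)^\perp$. Hence $\Omega Ax\in\mathbb R\Omega x$ for every $x$, and linearity gives $\Omega A=\lambda\Omega$ on $T$. This finishes the case $n=3$.

For $n\ge4$, replace $Ax$ by $Ax-\lambda x$. Then $J_nAx$ is a translation $w(x)$. Applying (5) to the point mass forms and taking the terms linear in $P$ yields
$$
w(x)\times\Omega y=w(y)\times\Omega x.
$$
So $w$ vanishes on $T\cap\ker\Omega$. We may write $w=W\Omega$, where $Wb\times b'=Wb'\times b$ for all $b,b'$. Taking the inner product with $b$ gives $Wb\parallel b$, so $W$ is scalar. Antisymmetry of the cross product then gives $W=0$. Since $J_n$ is injective, $A=0$. ∎

We next study velocity space at a fixed regular $q$ and a fixed parameter $\theta_0$. Put $M=M_{\theta_0}(q)$. Let $a(v)$ be a smooth nonvanishing vector field on an open set, scaled so that $M(a,a)=1$. Define the one-forms
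$$
\omega=M(a,\cdot),\qquad \omega_N=N(a,\cdot).
$$
A *leaf* is a smooth hypersurface $\Sigma$ with tangent spaces $T=\ker\omega$. Its unit normal is $a$, and its shape operator is $S=Da|_T$. For $x\in T$, define
$$
\eta(x)=d\omega(a,x),\qquad Ax=Sx+\eta(x)a.
$$
Since $N$ is constant, for $x,y\in T$ we have
$$
(d\omega_N+\eta\wedge\omega_N)(x,y)=N(Ax,y)-N(Ay,x). \tag{7}
$$
The next lemma describes a leaf that persists, to first order, when $\theta$ changes.

**Lemma 2.** *Let $G(v,\theta)$ be smooth, with $G=0$ and $d_vG\ne0$ on $\Sigma\times\{\theta_0\}$. Regard*
$$
\Psi=d_vG\wedge M_\theta(a,\cdot)
$$
*as a vector-valued function on the manifold $\{G=0\}$. Suppose its differential vanishes at every point of $\Sigma\times\{\theta_0\}$. Then, for $N=N_\delta$, on $\Sigma$ we have*
$$
\omega_N=df_N+f_N\eta, \tag{8}
$$
*where $f_N=(\partial_\theta G\,\delta)/d_vG(a)$.*

*Proof.* Both factors of $\Psi$ annihilate $T$, so $\Psi=0$ on $\Sigma\times\{\theta_0\}$. Locally on $\Sigma$, the implicit function theorem gives maps $\iota_t(v)=v+\phi(v,t)a(v)$ with
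$$
G(\iota_t(v),\theta_0+t\delta)=0,\qquad \phi(v,0)=0,\qquad\partial_t\phi(v,0)=-f_N(v).
$$
By hypothesis, $\Psi(\iota_t(v),\theta_0+t\delta)=O(t^2)$. Evaluate this two-form on $(a,D\iota_tx)$ and use $d_vG(D\iota_tx)=0$. This gives $\iota_t^*(\omega+t\omega_N)=O(t^2)$. Differentiating at $t=0$ with Cartan's formula yields
$$
0=\omega_N-d\big(f_N\,\omega(a)\big)-f_N\,d\omega(a,\cdot),
$$
which is (8). ∎

**Lemma 3.** *Let $\Sigma$ be a leaf all of whose points are curved. Suppose that either (a) the expression (7) vanishes on $\Sigma$ for all $N\in\mathcal N$, or (b) equation (8) has a smooth solution $f_N$ for each $N\in\mathcal N$. Then $\Sigma$ is umbilic and $\eta=0$.*

*Proof.* In case (a), openness of the Gauss map and (R2) give $Ax=\lambda x$ at a dense set of points. The tangential and normal parts of this identity are $S=\lambda I$ and $\eta=0$. Both extend by continuity.

In case (b), put $\sigma=d\eta$. Differentiating (8) gives
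$$
d\omega_N+\eta\wedge\omega_N=f_N\,\sigma. \tag{9}
$$
It suffices to prove $\sigma=0$, since (a) then applies. Suppose instead that $\sigma\ne0$ on an open set $U\subset\Sigma$.

Let $n\ge4$, and take $\ell_1,\ell_2,\ell_3$ from (R1). Since the Gauss map is open, we may shrink $U$ so that the $\ell_i|_T$ are independent and each $\ell_i(a)\ne0$. A nonzero two-form cannot have zero wedge product with three independent one-forms. After shrinking again, one of them, say $\ell$, satisfies $\sigma\wedge\ell\ne0$ on $U$. For $N=\ell^2$ we have $\omega_N=\ell(a)\ell$, so the left side of (9) has zero wedge product with $\ell$. Thus $f_N=0$ on $U$. Then (8) gives $\ell(a)\ell|_T=0$, a contradiction.

Let $n=3$. Fix $v_*\in U$ and a local tangent frame $x_1,x_2$. Take the constant form $\ell=M(a(v_*),\cdot)$ and $N=\ell^2$, which lies in $\mathcal N$ by (R1). By (7) and (9),
$$
f_N\,\sigma(x_1,x_2)=\ell(Ax_1)\ell(x_2)-\ell(Ax_2)\ell(x_1). \tag{10}
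$$
At $v_*$ we have $\ell|_T=0$. Hence $f_N(v_*)=0$ by (10), and $df_N(v_*)=0$ by (8). Also, at $v_*$, we have $\ell(Ax_j)=\eta(x_j)$, and the derivative of $\ell(x_j)$ along $y\in T$ is $-M(Sy,x_j)$. Differentiating (10) there gives
$$
M\big(Sy,\ \eta(x_1)x_2-\eta(x_2)x_1\big)=0\qquad\forall y\in T.
$$
Since $S$ is invertible, $\eta(v_*)=0$. As $v_*$ was arbitrary, $\sigma=0$ on $U$, a contradiction. ∎

We can now state the main result. It requires no regularity of $a$ or $c$, and it holds at every configuration.

**Theorem 1.** *Let Assumption 1 hold, and suppose the filter (3), with a tuner (2), enforces $B$. Fix $(q,\xi,\theta)$. Let $\Sigma$ be a compact connected component of $\{v:B(q,v,\xi,\theta)=0\}$ on which $\partial_vB\ne0$. Then*
$$
\Sigma=\{v:\tfrac12(v-r)^\top M_\theta(q)(v-r)=\rho\} \tag{11}
$$
*for some $r$ and $\rho>0$, and $a$ is a nonzero multiple of $v-r$ on $\Sigma$. Under small changes of $(q,\xi,\theta)$, both $r$ and $\rho$ vary smoothly, and $\partial r/\partial\theta=0$.*

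*Proof.* Let $Z=\{(z,\theta)\in\mathcal D:B=0,\ \partial_vB\ne0\}$. At a point of $Z$, the function $u\mapsto\dot B$ is affine, with nonzero linear part $\partial_vB\,M_\theta^{-1}$. It is nonnegative on the nonempty set $\{a^\top u\le c\}$. Therefore
$$
a(z)\text{ is a positive multiple of }-M_\theta^{-1}(\partial_vB)^\top\quad\text{on }Z. \tag{12}
$$
The rest of the proof uses only (12).

Call a point of $Z$ curved or umbilic if it is so on its velocity slice, for the inner product $M_\theta(q)$. Call it *good* if it is curved, $q$ is regular, and $\partial_\theta B\ne0$.

We claim that good points are dense among curved points. The projection of $Z$ to $(q,\xi,\theta)$ is a submersion. By Lemma 1, every nonempty open set of curved points therefore contains a point with regular $q$. Fix its $(q,\xi)$. Suppose $\partial_\theta B=0$ at all nearby points of $Z$ with this $(q,\xi)$. Then the slice is locally independent of $\theta$. By (12), $M_\theta(a,\cdot)$ annihilates its tangent space $T$ for all nearby $\theta$. Taking a nonzero $\ell^2\in\mathcal N$ gives $\ell(a)\ell|_T=0$ on an open piece of the slice. This contradicts openness of the Gauss map and proves the claim.

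At a good point, with $(q,\xi)$ fixed, the projection of $Z$ to $v$ is a submersion. It has a smooth local section $\theta(v)$, so (12) shows that the direction of $a$ is smooth in $v$ nearby. After normalizing $a$, take $G=B$ in Lemma 2. By (12), $\Psi$ vanishes identically on $\{G=0\}$ near the point. Lemmas 2 and 3 show that the slice is umbilic there, with $\eta=0$. By continuity, every curved point of $Z$ is umbilic.

Property 1 now shows that $\Sigma$ is open in an $M_\theta$-ellipsoid. Being compact, it is the whole ellipsoid. This proves (11), and (12) gives the direction of $a$.

By the implicit function theorem, $\Sigma$ deforms smoothly with $(q,\xi,\theta)$. Each deformation is again of the form (11), so $r$ and $\rho$ are smooth. Near a good point of one of these ellipsoids, write $s=v-r$, $M=M_\theta(q)$, and $a=s/R$ on the slice, where $R^2=2\rho$. Apply Lemma 2 with $G=\frac12M_\theta(s,s)-\rho$. It gives
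$$
Rf_N=\tfrac12N(s,s)-M(s,\partial_\theta r\,\delta)-\partial_\theta\rho\,\delta,\qquad R\,\omega_N=N(s,\cdot).
$$
Since $\eta=0$, equation (8) reduces to $M(x,\partial_\theta r\,\delta)=0$ for every tangent vector $x$ on an open piece of the ellipsoid. These vectors span $\mathbb R^n$, so $\partial_\theta r=0$. Density of good points completes the proof. ∎

Theorem 1 recovers the structure of (4). A reference velocity $r(q,\xi)$ must exist locally, and on the boundary the filter must bound the power $(v-r)^\top u$. The tuner can move and resize the ellipsoid, but it cannot change its shape.

**Corollary 1.** *Let Assumption 1 hold, and let the filter enforce a function $B$ defined for all $z$ and all $\theta\in\Theta$.*

1. *Suppose a slice $\{v:B\ge0\}$ is a compact convex body with $\partial_vB\ne0$ on its boundary. It occupies at most the fraction $2^{-n}\operatorname{vol}\{\|x\|\le1\}$ of any box of joint velocity limits that contains it. For $n=6$, this is $\pi^3/384<8.1\%$.*
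2. *Suppose $\partial_v^2B$ is negative definite and $h_a(q,\xi,\theta)=\max_vB$ is attained. At each boundary point of $\{h_a>0\}$ with $\theta\in\Theta$, the center $r$ extends continuously and is a safe reference velocity:*
$$
\partial_qh_a\,r+\partial_\xi h_a\,F(q,r,\xi)\ge0.
$$

*Proof.* In part 1, the slice is $\{r+P^{1/2}x:\|x\|\le1\}$ for a positive definite $P$. Its half-widths are $\sqrt{P_{ii}}$, and Hadamard's inequality gives $\det P\le\prod_iP_{ii}$.

In part 2, the maximizer $v_*$ and the value $h_a$ are smooth by the implicit function theorem. As the boundary point is approached, the slices shrink to $v_*$, so $r\to v_*$. At $v_*$ we have $B=0$ and $\partial_vB=0$. The condition $\dot B\ge0$ there is the stated inequality. ∎

Definition 1 allows unbounded torques. A large torque limit permits other shapes only if the filter intervenes with a fixed fraction of that limit.

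**Corollary 2.** *Let Assumption 1 hold and fix a tuner (2). Suppose a smooth $B$ has a compact slice component with $\partial_vB\ne0$ that is not of the form (11). Then there are a state $z$ and constants $\kappa,U_0>0$ with the following property for all $U\ge U_0$. If the constraints $a^\top u\le c$ and $\|u\|\le U$ imply $\dot B(z,\theta,u)\ge0$ for all $\theta$ with $B(z,\theta)=0$, then they exclude every torque with $\|u\|\le\kappa U$.*

*Proof.* No field satisfies (12). Hence, at some $z$, two parameters impose conditions $b_i^\top u\le c_i$ with distinct unit vectors $b_1,b_2$. Let $2\varphi$ be the angle between them.

For any $a$, there are an index $i$ and a unit vector $w$ with $a^\top w\le0$ and $b_i^\top w\ge\sin\varphi$. If some $a^\top b_i\le0$, take $w=b_i$. Otherwise, choose $b_i$ at angle at least $\varphi$ from $a$, and normalize its projection onto $a^\perp$.

Put $\kappa=\frac14\sin\varphi$. If $u_0$ is allowed and $\|u_0\|\le\kappa U$, then $u=u_0+\frac12Uw$ is also allowed. But $b_i^\top u\ge\kappa U>c_i$ for large $U$. ∎

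## IV. Rigidity Without a Barrier Function

A filter might keep the speed bounded without admitting a smooth family of barriers. We now show that, for almost every robot, the ellipsoid must still be present.

We use the orbit theorem [13]. Given a family of complete smooth vector fields, the *orbit* of a point is the set reached by composing their flows in either time direction. Each orbit is a connected immersed submanifold to which all the fields are tangent.

**Theorem 2.** *Consider (1)–(3) with $a$ smooth, and suppose some locally Lipschitz $k_0(z)$ satisfies the constraint in (3). Fix a regular configuration $q_0$ (see Lemma 1) and a tuner state $\xi_0$. Suppose $a(q_0,\cdot,\xi_0)$ has at most one zero. Then, for almost every $\theta\in\Theta$ and every $v_0$ with $a(q_0,v_0,\xi_0)\ne0$, at least one of the following holds.*

1. *The velocity $v_0$ lies on or inside an $M_\theta(q_0)$-ellipsoid on which $a(q_0,v,\xi_0)$ is a multiple of $v-r$, where $r$ is its center.*
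2. *For all $\bar v,\bar t>0$, there is a desired controller that the filter passes unchanged and that drives the robot from $(q_0,v_0,\xi_0)$ to a speed $\|v\|>\bar v$ before time $\bar t$. This controller may depend on $\theta$, and it switches finitely often between locally Lipschitz feedbacks.*

*Proof.* Write $a(v)=a(q_0,v,\xi_0)$ and $O=\{v:a(v)\ne0\}$. On $O$, let $\omega^\theta=M_\theta(q_0)(a,\cdot)$.

*Step 1: for almost every $\theta$, every leaf of $\omega^\theta$ is umbilic at its curved points.* The three-form
$$
Q(v,\theta)=\omega^\theta\wedge d\omega^\theta
$$
vanishes at each point of a leaf, since both factors restrict to zero on it. Let $G$ be one of its finitely many coefficients, and consider the manifold $Y=\{G=0,\ \partial_\theta G\ne0\}$. The critical points of the projection $Y\to\Theta$ are exactly those with $d_vG=0$. By Sard's theorem, we may discard their images.

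On the remaining open part $\{d_vG\ne0\}$ of $Y$, put $\Psi=d_vG\wedge\omega^\theta$. The set where $\Psi=0$ but its differential is nonzero lies in a countable union of hypersurfaces, so it is null. By Fubini's theorem, it is null in the fiber over almost every $\theta$. Discard the other parameters, and do this for each $G$.

Fix a remaining $\theta$ and a leaf $\Sigma$ consisting of curved points. Normalize $a$ for this parameter. This multiplies $Q$ and $\Psi$ by positive functions of $v$, which does not affect the conditions below.

If $\partial_\theta G\ne0$ at a point of $\Sigma$ for some $G$, then $\Sigma$ is locally an open piece of the fiber of $Y$. On this piece $\Psi=0$. Its differential on $Y$ vanishes at almost every point of the piece, hence at every point by continuity. Lemmas 2 and 3(b) show that the piece is umbilic.

If instead $\partial_\theta Q=0$ on an open piece of $\Sigma$, then for tangent vectors $x,y$,
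$$
0=(\omega_N\wedge d\omega+\omega\wedge d\omega_N)(a,x,y)=(d\omega_N+\eta\wedge\omega_N)(x,y).
$$
Lemma 3(a) shows that this piece is umbilic. Pieces of these two kinds are dense in $\Sigma$, which completes the step. From now on, fix such a $\theta$, put $M=M_\theta(q_0)$, and use the original field $a$.

*Step 2: admissible impulses.* Consider the complete vector fields
$$
X(v)=\chi(v)M^{-1}\Xi\,a(v), \tag{13}
$$
where $\chi$ is smooth with compact support and $\Xi$ is a constant skew-symmetric matrix. At each point of $O$, their values fill $\ker\omega^\theta$. Since $a^\top\Xi a=0$, the filter passes the controller
$$
k_{\rm d}(z)=k_0(z)+\epsilon^{-1}\chi(v)\,\Xi\,a(z)
$$
unchanged. In the time variable $t/\epsilon$, the closed loop is
$$
q'=\epsilon v,\qquad\xi'=\epsilon F,\qquad v'=M_\theta(q)^{-1}\big[\chi\,\Xi\,a(z)+\epsilon(k_0-C_\theta v-g_\theta)\big].
$$
At $\epsilon=0$, this is the flow of (13). By continuous dependence, every point of the orbit $\mathcal O$ of $v_0$ can be approximated arbitrarily well in arbitrarily short time. If $\mathcal O$ is unbounded, alternative 2 holds.

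*Step 3: bounded orbits.* We first record a local fact. If $v^j\to v\in O$, then for large $j$,
$$
\text{the orbit of }v^j\text{ contains }v+t_ja(v),\quad\text{with }t_j\to0. \tag{14}
$$
To see this, choose $n-1$ fields (13) that span $\ker\omega^\theta$ at $v$. Applying their flows successively to $v+ta(v)$ parametrizes a neighborhood of $v$, by the inverse function theorem.

Suppose $K=\overline{\mathcal O}$ is compact. It is invariant under all the flows. Let $v_c$ be the zero of $a$, or any point other than $v_0$ if there is no zero. Choose $v_1\in K$ farthest from $v_c$ in the inner product $M$. Then $v_1\in O$.

The orbit $\Sigma$ of $v_1$ lies in $K$. It avoids the zero of $a$, which all the flows fix. Its dimension is at least $n-1$, and it cannot be open because $v_1$ is farthest. Thus $\Sigma$ is an immersed leaf. By Step 1 and Property 1, it is open in an $M$-ellipsoid $\mathcal E$.

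Let $v\in\mathcal E\cap O$ be a limit point of $\Sigma$. By continuity, $a(v)$ is normal to $\mathcal E$. The points supplied by (14) lie in $\mathcal E$, so $t_j=0$ for large $j$, and $v\in\Sigma$. Since $\mathcal E\cap O$ is connected, it equals $\Sigma$. Hence $a$ is a multiple of $v-r$ on all of $\mathcal E$. In particular, all the flows preserve $\mathcal E$ and its exterior.

Finally, suppose $v_0$ lies outside $\mathcal E$. Then so does $\mathcal O$. Apply (14) to a sequence in $\mathcal O$ tending to $v_1$. This gives points of $\mathcal O$ on the outward normal ray of $\mathcal E$ at $v_1$. Since $\mathcal E\subset K$ and $v_1$ is farthest from $v_c$, this ray points directly away from $v_c$. These points are farther from $v_c$ than $v_1$, a contradiction. Thus alternative 1 holds. ∎

## V. Examples

The first example applies Theorem 2. The other two show that Theorem 1 needs its restrictions on the number of joints and on the tuner.

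**Euclidean Speed Limit.** Consider $h=1-\|v\|^2$, with the usual CBF filter built from a nominal model $M_0,C_0,g_0$. Its normal is $a=2M_0^{-1}v$. The feedback $k_0=C_0v+g_0-\frac\alpha2M_0v$ satisfies the nominal inequality $\dot h\ge-\alpha h$. Let $q_0$ be regular, with $M_0(q_0)$ not a multiple of the identity.

Alternative 1 would require every point of an ellipsoid to solve $(M_0^{-1}-\lambda I)v=-\lambda r$ for some $\lambda$. The solutions lie on a rational curve and finitely many proper affine subspaces. For $n\ge3$, these cannot cover an ellipsoid.

Thus, for almost every true parameter, the filter permits arbitrarily high speed in arbitrarily short time from any $v_0\ne0$. This includes parameters arbitrarily close to the nominal one, if it lies in $\Theta$. No robustness margin added to $c$ changes the conclusion, as long as some locally Lipschitz feedback satisfies the constraint.

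**Two-Link Manipulator.** Let $n=2$, as in the robot simulated in [9]. Suppose $\Theta$ has compact closure on which $M_\theta=(m_{ij})$ is positive definite. Let $h(q)$ and $r(q)$ be smooth, with $\mathcal C=\{h\ge0\}$ compact and $\partial_qh\,r>0$ on $\{h=0\}$. For $\varepsilon>0$ and $s=v-r$, define
$$
a=\begin{bmatrix}s_1+\varepsilon s_2^2\\ s_2\end{bmatrix},\qquad y=s_1+\frac{m_{12}}{m_{11}}s_2,\qquad\kappa=\frac{\det M_\theta}{m_{11}^2},\qquad b=\frac{2\varepsilon}{\kappa},
$$
$$
E=m_{11}\Big(\tfrac\kappa2s_2^2e^{by}+\int_0^y\tau e^{b\tau}\,d\tau\Big),\qquad B=h(q)-E.
$$
Direct differentiation gives
$$
d_vE=m_{11}e^{by}\big[(y+\varepsilon s_2^2)\,dy+\kappa s_2\,ds_2\big]=e^{by}M_\theta(a,\cdot).
$$
So (12) holds with a normal $a$ that contains no unknown parameter.

The integral is nonnegative and increases with $|y|$ on each side of zero. It tends to $\infty$ as $y\to\infty$, and to $b^{-2}$ as $y\to-\infty$. Choose $\varepsilon$ so small that $h<m_{11}b^{-2}$ on $\mathcal C\times\overline\Theta$. Then $\{B\ge0,\ \theta\in\overline\Theta\}$ is compact. Where $h>0$, the velocity boundary is the regular closed curve
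$$
s_2^2=\frac2\kappa\Big[\Big(\frac h{m_{11}}-\frac1{b^2}\Big)e^{-by}-\frac yb+\frac1{b^2}\Big].
$$
It is not an ellipse, since it is symmetric in $s_2$ and the right side is not quadratic in $y$.

We have $\dot B=\partial_qh\,r-e^{by}a^\top u+R$, where $R$ is smooth, independent of $u$, and zero at $s=0$. The map $s\mapsto a$ is a diffeomorphism fixing the origin. On the compact zero set of $B$, we therefore have $|R|\le c_1\|a\|$ and $e^{by}\ge c_2>0$. The constraint $a^\top u\le-k\|a\|^2$, with $k>0$, gives
$$
\dot B\ge\partial_qh\,r-c_1\|a\|+kc_2\|a\|^2.
$$
Where $a=0$ on this set, $h=0$ and the first term is positive. By compactness, the right side is positive everywhere on the set once $k$ is large. Hence this filter enforces a nonellipsoidal safe set for all $\theta\in\Theta$.

**Torque-Driven Tuner.** Let $n$ be arbitrary, and let $h(q,v)$ be smooth. By Cramer's rule,
$$
\tfrac{d}{dt}\big(h\det M_\theta\big)=\psi(q,v,u)^\top\pi(\theta),
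$$
where $\pi$ is a vector of monomials and $\psi$ is known and affine in $u$. Apply the adaptation law of [2] to these lifted parameters:
$$
\dot\xi=-\gamma\psi(q,v,u),\qquad B=h\det M_\theta-\tfrac1{2\gamma}\|\xi-\pi(\theta)\|^2.
$$
Then $\dot B=\psi^\top\xi$. The single affine constraint $\psi^\top\xi\ge0$ enforces $B$ on the open set where the coefficient of $u$ is nonzero. This set contains every point with $\xi=\pi(\theta)$ and $\partial_vh\ne0$. At $\xi=\pi(\theta)$, the velocity boundary is $\{h=0\}$, which may have any smooth shape. Feeding the torque to the tuner therefore escapes Theorem 1, although the constraint may become infeasible as $\xi$ evolves.

## VI. Conclusions

Under Assumption 1, a single affine constraint on an unrestricted torque, combined with a tuner of the form (2), can enforce only Slotine–Li ellipsoids as compact regular velocity boundaries. This holds for every order of tuner and for arbitrarily small open parameter sets. Other shapes require a change of architecture, such as several constraints, a nonlinear constraint, restrictions on the desired torque, or a tuner driven by the torque or acceleration. Two-joint arms are an exception. We have not classified filters with several constraints or safe sets with unbounded velocity slices.
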